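\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\title{\bf Choosing the Row Pairs in the Curveball Markov Chain for Binary Matrices with Fixed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Curveball chain samples binary $m\times n$ matrices with fixed row and column sums by repeatedly resampling a uniformly chosen pair of rows. We ask what happens when the pair is drawn from an arbitrary distribution, viewed as a weighted graph on the rows. If the row sums are equal and no column sum exceeds $1+(m-2)/140$, we show that the spectral gap is exactly half the algebraic connectivity of this graph. This extends Aldous' spectral gap identity, proved by Caputo, Liggett and Richthammer, which is the case of permutation matrices. In particular, the usual Curveball chain has relaxation time exactly $m-1$ for these marginals. The identity can fail when the columns are half full. For arbitrary row sums strictly between $0$ and $n$, we characterize the graphs that give an irreducible chain for all column sums, and show that each of them, with uniform edge weights, gives a rapidly mixing chain. For instance, it suffices to sort the rows by their sums and trade only between consecutive rows.
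\end{abstract}

\section{Introduction}
Null models in ecology and network analysis call for uniform samples from the set $\Omega=\Omega(r,c)$ of binary $m\times n$ matrices with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. A popular way to produce them is the Curveball algorithm \cite{Verhelst,Strona}. One step selects two rows and performs a \emph{trade}. Call the set of columns in which the two rows differ their \emph{pool}, and say that a row \emph{receives} a pool column if it has the $1$ in that column. A trade redistributes the pool uniformly at random, with each row receiving as many columns as it had before. For example, the pool of
$$
\begin{pmatrix}1&\mathbf 1&\mathbf 1&\mathbf 0&\mathbf 0\\ 1&\mathbf 0&\mathbf 0&\mathbf 1&\mathbf 1\end{pmatrix}
$$
consists of the last four columns, and the trade has six equally likely outcomes.

Carstens and Kleer \cite{CK} analyze this chain in a framework where the part of the state to be updated is drawn from some distribution $\rho$. For the Curveball chain they take the uniform distribution $\rho_0$ on pairs of rows. However, every distribution $\rho$ on pairs defines a chain that preserves the uniform distribution on $\Omega$. We call it the \emph{$\rho$-Curveball chain}, and write $\gap(\rho)$ for its spectral gap and $1/\gap(\rho)$ for its relaxation time. Such a chain arises, for instance, when the rows are stored at the nodes of a network and only neighbors can trade. How does $\gap(\rho)$ depend on $\rho$, and which pairs of rows have to trade at all?

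We regard $\rho$ as a weighted graph on $[m]=\{1,\dots,m\}$. Its \emph{algebraic connectivity} is the second smallest eigenvalue of its Laplacian,
$$
\alpha(\rho)=\min\Big\{\sum_{i<j}\rho(ij)(x_i-x_j)^2\ :\ \sum_i x_i=0,\ \sum_i x_i^2=1\Big\}.
$$
Throughout, $m\geq3$, there are no forbidden entries, and statements about spectral gaps assume $|\Omega|\geq2$. Our main result answers the first question exactly for a class of marginals that includes constant densities.

\begin{theorem}[Spectral gap identity]\label{thm:main}
Suppose that all row sums are equal and that the largest column sum satisfies $c_{\max}\leq 1+(m-2)/140$. Then, for every distribution $\rho$ on pairs of rows,
$$
\gap(\rho)=\tfrac12\,\alpha(\rho).
$$
\end{theorem}

In this range the gap does not depend on $n$ or on the marginals. The usual Curveball chain has relaxation time exactly $m-1$. If one fixed row takes part in every trade, with a uniform partner, the relaxation time is $2(m-1)$. If a uniform pair of consecutive rows trades, it is $(m-1)/(1-\cos(\pi/m))$.

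We have not optimized the constant $140$, but it cannot be replaced by $2$ (Example \ref{ex:fail}). Without any condition on the columns, the next result shows that the ratio $\gap(\rho)/\alpha(\rho)$ is minimized by $\rho_0$, up to a factor $(m-3)/(m-1)$. Note that $\alpha(\rho_0)=2/(m-1)$.

\begin{theorem}\label{thm:allcolumns}
Suppose that all row sums are equal. Then, for all column sums and every $\rho$,
$$
(m-3)\gap(\rho_0)\cdot\tfrac12\,\alpha(\rho)\ \leq\ \gap(\rho)\ \leq\ \tfrac12\,\alpha(\rho).
$$
\end{theorem}

For unequal row sums, a connected graph need not give an irreducible chain. Call a graph on $[m]$ \emph{interval-connected for $r$} if every non-empty set of the form $\{i: s\leq r_i\leq t\}$ induces a connected subgraph.

\begin{theorem}\label{thm:general}
Let $0<r_i<n$ for all $i$. Let $G$ be the support of $\rho$, and $\rho_{\min}$ the smallest positive value of $\rho$.
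\begin{enumerate}[i)]
\item If $G$ is interval-connected for $r$, then $\gap(\rho)\geq\rho_{\min}/(2m^4)$ for all column sums.
\item Otherwise, there are column sums for which the $\rho$-Curveball chain is reducible.
\end{enumerate}
\end{theorem}

\subsection{Related work}
Kannan, Tetali and Vempala \cite{KTV} conjectured that the switch chain is rapidly mixing for all marginals. Carstens and Kleer \cite{CK} compared it with the Curveball chain by decomposing the state space into Johnson graphs. Fu, Qin and Wang \cite{FQW} recently proved the conjecture by showing that
\begin{equation}\label{eq:FQW}
\gap(\rho_0)\geq\binom m2^{-1}\qquad\text{for all marginals.}
\end{equation}
Their proof uses Caputo's reduction to three coordinates \cite{Caputo}, here three rows. We borrow their encoding of three rows, their decomposition into harmonic sectors, and a coupling lemma (Section \ref{sec:three}). Theorem \ref{thm:main} needs finer eigenvalue estimates in these sectors. Theorem \ref{thm:general} uses (\ref{eq:FQW}) as an input. For the switch chain on sparse regular bipartite graphs, Tikhomirov and Youssef \cite{TY} found the order of the spectral gap. All these results concern uniformly chosen moves, and we are not aware of an earlier analysis of the Curveball chain on a general graph of row pairs.

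When all marginals equal one, a trade exchanges two rows with probability $1/2$. Theorem \ref{thm:main} is then Aldous' conjecture on the interchange process, proved by Caputo, Liggett and Richthammer \cite{CLR}. We use their theorem and do not reprove it. When only the column sums equal one, the chain is a projection of a block shuffle, and Theorem \ref{thm:main} gives the value predicted by Caputo's hypergraph conjecture; see \cite{BC,AKP} for known cases of that conjecture.

Closest in spirit to Theorem \ref{thm:allcolumns} is the work of Kim, Quattropani and Sau \cite{KQS} and of Caputo, Quattropani and Sau \cite{CQS}. They compare the gaps of stochastic exchange models on weighted graphs with one- and two-particle gaps, and mean-field weights play an extremal role in \cite{CQS} as well. Those models preserve polynomials of each degree. Trades in general do not, because the size of the pool depends on the state.

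\section{General framework}\label{sec:framework}
In this section $\Omega$ is any finite set with the uniform distribution, and $\langle f,g\rangle=\E[fg]$ for $f,g\in\R^\Omega$. Let $\mathcal L$ be the set of pairs in $[m]$, and suppose that a partition $\mathcal R_e$ of $\Omega$ is given for every $e\in\mathcal L$. Let $E_e$ be the orthogonal projection that averages a function over the classes of $\mathcal R_e$, and put $Q_e=I-E_e$. The heat-bath chain $P_\rho=\sum_e\rho(e)E_e$ is positive semidefinite, so its spectral gap is
$$
\gap(\rho)=\min\Big\{\sum_{e\in\mathcal L}\rho(e)\|Q_ef\|^2\ :\ \E f=0,\ \|f\|=1\Big\}.
$$
We assume that $P_{\rho_0}$ is irreducible.

\begin{definition}
The partitions are \emph{exchangeable} if the symmetric group $\mathfrak S_m$ acts on $\Omega$ in such a way that $\sigma\mathcal R_e=\mathcal R_{\sigma(e)}$ for all $\sigma$ and $e$, and the transposition $\tau_e$ maps each class of $\mathcal R_e$ to itself. A function is \emph{symmetric} if it is $\mathfrak S_m$-invariant.
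\end{definition}

\begin{theorem}\label{thm:framework}
Suppose that the partitions are exchangeable.
\begin{enumerate}[i)]
\item For every $\rho$ we have $\gap(\rho)\geq\frac12\alpha(\rho)\min\{1,(m-3)\gap(\rho_0)\}$.
\item Suppose also that $E_e$ and $E_{e'}$ commute for disjoint $e,e'$, and that
\begin{equation}\label{eq:criterion}
\langle Q_{12}h,Q_{13}h\rangle\geq\tfrac14\|Q_{12}h\|^2\qquad\text{for every symmetric }h.
\end{equation}
Then $\gap(\rho)\geq\frac12\alpha(\rho)$ for every $\rho$.
\end{enumerate}
\end{theorem}

Condition (\ref{eq:criterion}) does not involve $\rho$, so one inequality settles all weighted graphs. The interchange process controls the functions orthogonal to the symmetric ones, but $P_\rho$ need not preserve this decomposition. We deal with the interaction between the two parts by mapping them to $\R^{\mathcal L}$. The proof uses two propositions. In any orthogonal representation of $\mathfrak S_m$, we write $S_e$ for the orthogonal projection $(I-\tau_e)/2$.

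\begin{proposition}[\cite{CLR}]\label{prop:CLR}
If a vector $v$ in a finite-dimensional orthogonal representation of $\mathfrak S_m$ is orthogonal to all invariant vectors, then $\sum_e\rho(e)\|S_ev\|^2\geq\frac12\alpha(\rho)\|v\|^2$.
\end{proposition}

This is proved in \cite{CLR} for the regular representation, which contains every irreducible one.

Give $\R^{\mathcal L}$ and $\R^m$ their standard inner products. Let $A_1$ be the adjacency matrix of the Johnson graph $J(m,2)$ on $\mathcal L$. Its eigenvalues are $2(m-2)$, $m-4$ and $-2$, with multiplicities $1$, $m-1$ and $m(m-3)/2$. Let $\Pi_0,\Pi_1,\Pi_2$ be the corresponding projections, and put $\Gamma=\frac2m\Pi_1+\Pi_2$.

\begin{proposition}\label{prop:pairs}
For every $y\in\R^{\mathcal L}$,
$$
\sum_e\rho(e)\big(y_e^2+\langle S_ey,\Gamma S_ey\rangle\big)\ \geq\ \alpha(\rho)\Big(\frac1m\|\Pi_0y\|^2+\langle y,\Gamma y\rangle\Big).
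$$
\end{proposition}
\begin{proof}
Let $W$ be the symmetric $m\times m$ matrix with zero diagonal and entries $y_{ij}$, and let $z=W\one$. The map $y\mapsto z$ commutes with $\mathfrak S_m$. Its Gram matrix is $2I+A_1=2(m-1)\Pi_0+(m-2)\Pi_1$. Hence, for $e=ij$,
$$
(z_i-z_j)^2=2\|S_ez\|^2=2(m-2)\|\Pi_1S_ey\|^2 .
$$
Let $x_i\in\R^m$ be the $i$-th column of $W$ minus $(z_i/m)\one$, and let $\bar x$ be the average of the $x_i$. Since $\sum_{k\neq i,j}(y_{ik}-y_{jk})^2=2\|S_ey\|^2$ and $\Pi_0S_e=0$, we get
$$
\|x_i-x_j\|^2=2y_e^2+2\|S_ey\|^2-\frac{(z_i-z_j)^2}{m}=2y_e^2+2\langle S_ey,\Gamma S_ey\rangle .
$$
Moreover,
$$
\sum_i\|x_i-\bar x\|^2=2\|y\|^2-\frac2m\|z\|^2+\frac{(\one^TW\one)^2}{m^2}=\frac2m\|\Pi_0y\|^2+2\langle y,\Gamma y\rangle .
$$
Now apply the definition of $\alpha(\rho)$ to each coordinate of the vectors $x_i-\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:framework}]
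Write $\alpha=\alpha(\rho)$. Let $\E f=0$ and $f=f_0+f_1$, where $f_0$ is symmetric and $f_1$ is orthogonal to all symmetric functions. Since $E_e\tau_e=E_e$, the range of $S_e$ lies in that of $Q_e$. If $f_0=0$, Proposition \ref{prop:CLR} therefore gives both bounds for $f$. Assume that $f_0\neq0$.

The operator $H=\sum_eQ_e$ commutes with $\mathfrak S_m$ and is invertible on mean-zero functions. So $f_0=Hh$ for a symmetric $h$ of mean zero. The norm $\|Q_eh\|$ is non-zero and independent of $e$. Put $g_e=Q_eh/\|Q_eh\|$, and define $T:\R^\Omega\to\R^{\mathcal L}$ by $(Tv)_e=\langle g_e,v\rangle$. This map commutes with $\mathfrak S_m$. Let $y=Tf$. The unit vector $g_e$ lies in the range of $Q_e$ and satisfies $S_eg_e=0$, so
\begin{equation}\label{eq:bessel}
\|Q_ef\|^2\geq y_e^2+\|S_ef_1\|^2 .
\end{equation}

Put $\beta=\langle g_{12},g_{13}\rangle$ and $\beta'=\langle g_{12},g_{34}\rangle$. The Gram matrix of the $g_e$ is $TT^*=\sum_k\theta_k\Pi_k$, where
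\begin{gather*}
\theta_0=1+2(m-2)\beta+\tbinom{m-2}2\beta',\\
\theta_1=1+(m-4)\beta-(m-3)\beta',\qquad \theta_2=1-2\beta+\beta'.
\end{gather*}
(For $m=3$ we have $\Pi_2=0$, and we set $\beta'=\theta_2=0$ instead.) This matrix is positive semidefinite with trace $\binom m2$. Hence $\theta_1\leq m/2$ and $(m-3)\theta_2\leq m-1$. Let $M=\max\{1,\theta_2\}$. The operator $Z=T^*\Gamma T$ commutes with $\mathfrak S_m$ and vanishes on symmetric functions. Its eigenvalues lie in $\{0,2\theta_1/m,\theta_2\}$, so $0\preceq Z\preceq MI$.

As $f_0$ is a multiple of $T^*\one$, we have $\|\Pi_0y\|^2=\|Tf_0\|^2=\theta_0\|f_0\|^2$. Proposition \ref{prop:pairs} thus gives
$$
\sum_e\rho(e)\big(y_e^2+\langle S_ef_1,ZS_ef_1\rangle\big)\geq\frac{\alpha\theta_0}m\|f_0\|^2+\alpha\langle f_1,Zf_1\rangle .
$$
Proposition \ref{prop:CLR}, applied to $(MI-Z)^{1/2}f_1$, gives
$$
\sum_e\rho(e)\langle S_ef_1,(MI-Z)S_ef_1\rangle\geq\frac\alpha2\langle f_1,(MI-Z)f_1\rangle .
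$$
Add these inequalities, divide by $M\geq1$ and use (\ref{eq:bessel}). The result is
\begin{equation}\label{eq:master}
\sum_e\rho(e)\|Q_ef\|^2\geq\frac\alpha2\Big(\frac{2\theta_0}{mM}\|f_0\|^2+\|f_1\|^2\Big).
\end{equation}

For i), note that $\theta_0=\|T^*\one\|^2/\binom m2=\|Hh\|^2/\langle h,Hh\rangle\geq\binom m2\gap(\rho_0)$ and that $1/M\geq(m-3)/(m-1)$.

For ii), we have $\beta\geq1/4$. We also have $0\leq\beta'\leq1$, because $Q_{12}Q_{34}$ is an orthogonal projection. If $m=3$, then $2\theta_0/m\geq1=M$. If $m\geq4$, then
$$
\frac{2\theta_0}m\geq1+\frac{(m-2)(m-3)}m\beta'\geq1+\frac{\beta'}2\geq\max\Big\{1,\frac12+\beta'\Big\}\geq M .
$$
In both cases the claim follows from (\ref{eq:master}).
\end{proof}

\subsection{Johnson graphs}\label{sec:johnson}
The vertices of $J(p,a)$ are the $a$-subsets $X$ of a $p$-set, two of them being adjacent when they differ by one exchange. A \emph{basic function of degree $\ell$} is a product
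$$
\xi(X)=\prod_{t=1}^{\ell}\big(\one[x_t\in X]-\one[x'_t\in X]\big),
$$
where the $2\ell$ elements $x_t,x_t'$ are distinct. The following facts are standard; see \cite{Filmus} and \cite[Section 5.3]{FQW}. The span $\mathcal H_\ell$ of these functions is the irreducible representation $(p-\ell,\ell)$ of $\mathfrak S_p$. Restriction to $a$-subsets is injective on $\mathcal H_\ell$ if $\ell\leq\min\{a,p-a\}$, and zero otherwise. The non-zero images are all the eigenspaces of the Laplacian of $J(p,a)$, and the eigenvalue in degree $\ell$ is $\ell(p+1-\ell)$.

\section{Trades on three rows}\label{sec:three}
From now on $\Omega=\Omega(r,c)$. The classes of $\mathcal R_{ij}$ are the sets of outcomes of a trade on rows $i$ and $j$, called \emph{binomial neighborhoods} in \cite{CK}. Then $P_\rho$ is the $\rho$-Curveball chain, and $P_{\rho_0}$ is irreducible by Ryser's theorem \cite{Ryser}. This section adapts the set-up of \cite[Section 5]{FQW}.

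Fix all rows other than $1,2,3$. We call the set of completions a \emph{three-row class}, and give it the uniform distribution. Let $C$ be the set of columns with exactly one $1$ in these three rows, and $C'$ the set of those with exactly one $0$. Put $p=|C|$, $q=|C'|$ and $N=p+q$. Row $i$ is described by $R_i=(X_i,Y_i)$, where $X_i\subseteq C$ is the set of its ones and $Y_i\subseteq C'$ the set of its zeros. Write $a_i=|X_i|$ and $b_i=|Y_i|$. The difference $d_i=a_i-b_i$ is constant on the class, and $d_i-d_j=r_i-r_j$. The class consists of all pairs of ordered partitions of $C$ and $C'$ with these differences.

As in the analysis of the Kac walk \cite{CCL}, we study the operators $K_{ij}\psi=\E[\psi(R_j)\mid R_i]$ for $i\neq j$. The \emph{sector} $(\ell,\ell')$ is the span of the functions $\xi(X_i)\zeta(Y_i)\varphi(b_i)$, where $\xi$ and $\zeta$ are basic of degrees $\ell$ and $\ell'$. Call a possible value of $b_i$ \emph{admissible} if $\ell\leq\min\{a_i,p-a_i\}$ and $\ell'\leq\min\{b_i,q-b_i\}$. The admissible values form an interval. By Section \ref{sec:johnson}, the space of functions of $R_i$ is the direct sum of the sectors. Each sector is the tensor product of $\mathcal H_\ell$ (for $C$), $\mathcal H_{\ell'}$ (for $C'$) and the space of functions $\varphi$ on its admissible interval.

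\begin{lemma}\label{lem:sector}
On the sector $(\ell,\ell')$, the operator $K_{ij}$ acts only on $\varphi$, by the matrix $(-1)^{\ell+\ell'}K_{ij}^{\ell,\ell'}$. Here
$$
K_{ij}^{\ell,\ell'}(b_i,t)=\Pb(b_j=t,\ \mathcal A\mid R_i),
$$
and $\mathcal A$ is the event that $\ell$ prescribed columns of $C\setminus X_i$ lie in $X_j$ and $\ell'$ prescribed columns of $C'\setminus Y_i$ lie in $Y_j$. The row sums of $K_{ij}^{\ell,\ell'}$ are the probabilities $\Pb(\mathcal A\mid R_i)$.
\end{lemma}
\begin{proof}
Consider $\E[\xi(X_j)\zeta(Y_j)\varphi(b_j)\mid R_i]$. If a pair $\{x_t,x'_t\}$ of $\xi$ lies inside $X_i$, then $\xi(X_j)=0$. If it is disjoint from $X_i$, exchanging the two columns preserves the conditional law and changes the sign of $\xi(X_j)$. In both cases the conditional expectation and $\xi(X_i)$ vanish. Otherwise every pair has exactly one element outside $X_i$. Then $\xi(X_j)=(-1)^\ell\xi(X_i)$ if all these elements lie in $X_j$, and $\xi(X_j)=0$ if not. The same applies to $\zeta$. Finally, if $b_i$ is admissible and $\mathcal A$ occurs, then $b_j$ is admissible, which gives the row sums.
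\end{proof}

Let $w_d(t)=1/(t!\,(t+d)!)$ for $t\geq\max\{0,-d\}$, and $w_d(t)=0$ otherwise. Then $K_{ij}^{0,0}(b,t)$ is proportional, as a function of $t$, to $w_{d_j}(t)w_{d_k}(q-b-t)$, where $k$ is the remaining row. The same holds for $K_{ij}^{1,0}$ with $d_j-1$ in place of $d_j$. Write $\Delta\varphi(t)=\varphi(t+1)-\varphi(t)$.

\begin{lemma}\label{lem:difference}
For $b$ in an interval, let $T_b$ have law $L(b,t)\propto w_d(t)w_{d'}(q-b-t)$. Then $T_b$ and $T_{b+1}$ can be coupled so that $T_b-T_{b+1}\in\{0,1\}$. Moreover $\Delta L=-B\Delta$ for a matrix $B$ with
$$
0\leq B(b,t)\leq L(b,t+1),\qquad \sum_tB(b,t)=\E T_b-\E T_{b+1}\leq1 .
$$
\end{lemma}
\begin{proof}
The coupling is \cite[Lemma 5.2]{FQW}: by log-concavity of $w_d$ and $w_{d'}$, the law of $T_b$ lies between those of $T_{b+1}$ and $T_{b+1}+1$ in the likelihood ratio order, so the quantile coupling works. Take $B(b,t)=\Pb(T_{b+1}=t,\ T_b=t+1)$.
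\end{proof}

We will repeatedly use the following fact. If $B$ is a non-negative square matrix and $Bv\leq\lambda v$ for a positive vector $v$, then the spectral radius of $B$ is at most $\lambda$.

\section{Equal row sums}
Suppose that all row sums are equal. Then $\mathfrak S_m$ acts on $\Omega$ by permuting rows. In a trade each row receives half of the pool, so exchanging the two rows is one of the outcomes. Thus the partitions are exchangeable. Trades on disjoint pairs of rows commute.

\begin{proof}[Proof of Theorem \ref{thm:allcolumns}]
Choose a column $k$ with $0<c_k<m$, and an eigenvector $x\perp\one$ of the Laplacian of $\rho$ with eigenvalue $\alpha(\rho)$. The function $f(A)=\sum_ix_iA(i,k)$ is non-zero and has mean zero. The operator $E_{ij}$ replaces $A(i,k)$ and $A(j,k)$ by their average, so $(I-P_\rho)f=\frac12\alpha(\rho)f$. This proves the upper bound. In particular $\gap(\rho_0)\leq1/(m-1)$, and the lower bound follows from Theorem \ref{thm:framework} i).
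\end{proof}

For Theorem \ref{thm:main} it remains to verify (\ref{eq:criterion}). This inequality can fail on an individual three-row class. We bound the deficit in the sectors with $\ell\leq1$, and find a surplus of the same order in those with $\ell\geq2$. Averaging over the third row then shows that the surplus prevails.

\subsection{Eigenvalues on a three-row class}
Fix a three-row class. All $d_i$ equal some $d$, we have $p=q+3d$, and all $K_{ij}$ equal one self-adjoint operator $K$. If one row has $b_i=b$, the pool of the other two has size $2u(b)$, where $u(b)=q-b+d\leq N/2$. Put
$$
\omega(b)=\frac1{u(b)+1},\qquad \eps=\frac2{N+2}.
$$

Suppose that half of a finite set is chosen uniformly, and let $V$ count the chosen elements among $s$ marked ones. For every integer $k\geq0$,
\begin{equation}\label{eq:hyper}
\E\frac1{1+k+V}\leq\E\frac1{1+\mathrm{Bin}(2k+s,1/2)}\leq\frac2{2k+s+1}.
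\end{equation}
Indeed, $\E\phi(V)\leq\E\phi(\mathrm{Bin}(s,1/2))$ for convex $\phi$ \cite[Theorem 4]{Hoeffding}, and Jensen's inequality lets us replace $k$ by an independent $\mathrm{Bin}(2k,1/2)$.

Given $R_1$, write $s=q-b_1$ and $u=u(b_1)$. Then $u(b_2)=a_1+b_3$, where $b_3$ counts the columns that row $2$ receives among the $s$ pool columns in $C'$. Since $2a_1+s=N-u\geq N/2$, we obtain from (\ref{eq:hyper}) the second of the inequalities
\begin{equation}\label{eq:omega}
\omega\geq\eps,\qquad K\omega\leq2\eps .
\end{equation}

\begin{proposition}\label{prop:eigen}
Every eigenvalue $\kappa$ of $K$ on mean-zero functions satisfies $\kappa\leq\frac14+\eps$. In the sectors with $\ell\geq2$ we have $|\kappa|\leq\frac14-\frac\eps8$.
\end{proposition}
\begin{proof}
We use Lemma \ref{lem:sector} with $i=1$ and $j=2$, and write $b=b_1$. Interchanging zeros and ones swaps $\ell$ with $\ell'$, replaces $d$ by $-d$, and preserves $N$. So four cases suffice.

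\emph{Case 1: $\ell\geq2$.} The event $\mathcal A$ requires row $2$ to receive two prescribed columns. The row sums of $K^{\ell,\ell'}$ are therefore at most
$$
\frac{u-1}{2(2u-1)}=\frac14-\frac1{4(2u-1)}\leq\frac14-\frac\eps8 .
$$

\emph{Case 2: $(\ell,\ell')=(1,1)$.} Admissibility gives $a_1\geq1$ and $2\leq2u\leq N-2$. The row sums are $v/4\leq1/2$, where $v=1+1/(2u-1)$. Given $\mathcal A$, row $2$ receives a uniform half of the other $2u-2$ pool columns, of which $s-1$ lie in $C'$. By (\ref{eq:hyper}) with $k=a_1-1$,
$$
\E\Big[\frac1{2u(b_2)-1}\ \Big|\ R_1,\mathcal A\Big]\leq\E\Big[\frac1{a_1+b_3}\ \Big|\ R_1,\mathcal A\Big]\leq\frac2{N-u-2}\leq\frac4{N-2}.
$$
Hence $K^{1,1}v\leq(\frac14+\frac1{N-2})v$, and $|\kappa|\leq\frac14+\min\{\frac14,\frac1{N-2}\}$. The first term in the minimum is at most $\eps$ when $N\leq6$, and the second when $N\geq6$.

\emph{Case 3: $(\ell,\ell')=(1,0)$, with $d$ of either sign.} The matrix $L=2K^{1,0}$ is stochastic, and $K$ acts as $-L/2$. Constant $\varphi$ gives $\kappa=-1/2$. For any other eigenvector, $2\kappa$ is an eigenvalue of the matrix $B$ of Lemma \ref{lem:difference}. Here
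$$
\E T_b=\frac{su}{2u-1}=\frac s2+\frac14-\frac{2d-1}{4(2u-1)} .
$$
If $b$ and $b+1$ are both admissible, then $u-1\geq\max\{1,d\}$, and so
$$
\sum_tB(b,t)=\frac12+\frac{2d-1}{2(2u-1)(2u-3)}\leq\frac12\Big(1+\frac1{2u-1}\Big)\leq\frac{1+\omega(b)}2 .
$$
A trade conditioned on $\mathcal A$ can be obtained from an unconditioned one: if necessary, exchange the prescribed column with a uniform column received by row $2$. This changes $b_2$ by at most one. Therefore
$$
\sum_tB(b,t)\omega(t)\leq\E\frac1{u(T_b)+2}\leq K\omega(b)\leq2\eps .
$$
It follows that $B(1+\omega)\leq(\frac12+2\eps)(1+\omega)$, and $\kappa\leq\frac14+\eps$.

\emph{Case 4: $(\ell,\ell')=(0,0)$ and $d\geq0$.} Now $L=K^{0,0}$ is indexed by $0,\dots,q$, and $\E T_b=(q-b)/2$. An affine eigenvector of mean zero has $\kappa=-1/2$. Every $\varphi$ is an affine function plus $\sum_{t=1}^{q-1}(\varphi(t+1)-2\varphi(t)+\varphi(t-1))(\,\cdot-t)_+$. Taking second differences shows that any other $\kappa$ is an eigenvalue of
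$$
B_2(b,t)=\E(T_{b-1}-t)_+-2\,\E(T_b-t)_++\E(T_{b+1}-t)_+,\qquad1\leq b,t\leq q-1 .
$$

We claim that $0\leq B_2(b,t)\leq\Pb(T_b\geq t)$. The upper bound follows from the couplings in Lemma \ref{lem:difference}. For the lower bound, let $\nu=L(b-1,\cdot)-2L(b,\cdot)+L(b+1,\cdot)$. This signed measure annihilates affine functions and is non-negative outside $\{0,\dots,s\}$. For $0\leq k\leq s$, the sign of $\nu(s-k)$ is that of
$$
\frac{\eta_1}{(k+1)(k+1+d)}-\eta_2+\eta_3\,k(k+d),
$$
where $\eta_1,\eta_2,\eta_3>0$ do not depend on $k$. This expression is convex in $k$, so the set where $\nu<0$ is an interval. From any convex function we can subtract an affine one so that the result is non-positive on this interval and non-negative at all other integers. Thus convex functions have non-negative integral against $\nu$, which proves the claim.

The row sums of $B_2$ are the second differences of
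$$
\E\binom{T_b}2=\frac{s(s-1)}8\Big(1-\frac1{2u-1}\Big).
$$
As $s=u-d$, the function $s(s-1)/(2u-1)$ differs from $(d^2-\frac14)/(2u-1)$ by an affine function of $u$. Hence
$$
\sum_tB_2(b,t)=\frac14\Big(1+\frac{1-4d^2}{(2u-3)(2u-1)(2u+1)}\Big).
$$
If $d\geq1$, then $u\geq2$ and this is at most $1/4$. If $d=0$, it is at most $(1+\delta(u))/4$, where $\delta(k)=1/((2k-3)(2k-1)(2k+1))$ for $k\geq2$ and $\delta(0)=\delta(1)=0$. For $j\geq2$ the sum $\sum_{k\geq j}\delta(k)$ telescopes to $1/(4(2j-3)(2j-1))$. So this sum is at most $1/(4(j+1))$ for every $j\geq0$, and the claim gives
$$
\sum_tB_2(b,t)\,\delta(u(t))\leq\E\sum_{k\geq u(T_b)}\delta(k)\leq\tfrac14K\omega(b)\leq\frac\eps2 .
$$
With $v=1+\delta(u)$ we obtain $B_2v\leq(\frac14+\frac\eps2)v$.
\end{proof}

The group of permutations of $C$ acts on the class by permuting columns within the three rows. Call a function \emph{low} if it lies in the sum of the isotypic components of the trivial representation and of $(p-1,1)$. Call it \emph{high} if it is orthogonal to all low functions. This decomposition is preserved by row permutations and trades within the class. A function of one row is high exactly when it lies in the sum of the sectors with $\ell\geq2$. Write
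$$
\Psi(h)=\langle Q_{12}h,Q_{13}h\rangle-\tfrac14\|Q_{12}h\|^2,\qquad\|g\|_\omega^2=\E[\omega(b_3)g^2].
$$

\begin{proposition}\label{prop:local}
Let $h$ be a function on a three-row class that is invariant under permutations of the three rows, and let $g=Q_{12}h$. Then $\Psi(h)\geq-\|g\|_\omega^2$. If $h$ is high, then $\Psi(h)\geq\frac1{34}\|g\|_\omega^2$.
\end{proposition}
\begin{proof}
We may assume that $\E h=0$. By symmetry, $h=\psi(R_1)+\psi(R_2)+\psi(R_3)+h'$, where $\E\psi=0$ and $h'$ is orthogonal to all functions of a single row. If $h$ is high, projecting this identity shows that $\psi$ can be taken high. We have
\begin{equation}\label{eq:g}
g=h'+\psi(R_1)+\psi(R_2)-2(K\psi)(R_3),
\end{equation}
and similarly for $Q_{13}h$. Expanding the inner products gives
\begin{align*}
\|g\|^2&=\|h'\|^2+\langle\psi,2(I+2K)(I-K)\psi\rangle,\\
\Psi(h)&=\tfrac34\|h'\|^2+\langle\psi,2(I+2K)(I-K)(\tfrac14I-K)\psi\rangle .
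\end{align*}
The first identity, valid for every $\psi$ with $h'=0$, shows that $(I+2K)(I-K)\succeq0$. Proposition \ref{prop:eigen} and (\ref{eq:omega}) now give $\Psi(h)\geq-\eps\|g\|^2\geq-\|g\|^2_\omega$.

Let $h$ be high. For $|\kappa|\leq1/4$ we have $(1+2\kappa)(1-\kappa)(1-4\kappa)\geq1-4|\kappa|$. By Proposition \ref{prop:eigen},
$$
\Psi(h)\geq\tfrac34\|h'\|^2+\tfrac\eps4\|\psi\|^2 .
$$
On the other hand, (\ref{eq:g}) says that $g=h'+Q_{12}(\psi(R_1)+\psi(R_2))$. The projection $Q_{12}$ commutes with multiplication by $\omega(b_3)\leq1$, and $\|\psi(R_i)\|_\omega^2=\E[\psi^2K\omega]\leq2\eps\|\psi\|^2$ for $i=1,2$. By the Cauchy--Schwarz inequality,
$$
\|g\|_\omega^2\leq\big(\|h'\|+\sqrt{8\eps}\,\|\psi\|\big)^2\leq\big(\tfrac43+32\big)\big(\tfrac34\|h'\|^2+\tfrac\eps4\|\psi\|^2\big)\leq34\,\Psi(h).
$$
\end{proof}

\subsection{Averaging over the third row}
The weight $\omega(b_3)$ equals $1/(u+1)$, where $2u$ is the size of the pool of rows $1$ and $2$. It therefore defines a function $\omega$ on all of $\Omega$ that does not depend on the choice of a third row. The notions low and high do depend on that choice. To average over it, we detect low functions using the switches inside a binomial neighborhood.

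\begin{proof}[Proof of Theorem \ref{thm:main}]
For columns $x<y$, let $\sigma_{xy}$ exchange $x$ and $y$ within rows $1$ and $2$ if both lie in the pool of these rows, and do nothing otherwise. For $l\geq3$ define operators on $\R^\Omega$ by
$$
D=\sum_{x<y}(I-\sigma_{xy}),\qquad D_l=\sum_{x<y}\one[A(l,x)=A(l,y)=0]\,(I-\sigma_{xy}).
$$
They act separately on each class of $\mathcal R_{12}$, where the indicators and $\omega$ are constant. On such a class $D$ is the Laplacian of $J(2u,u)$, and it commutes with every $\sigma_{xy}$. It is invertible on the range of $Q_{12}$. For $g$ in this range put
$$
\Phi_l(g)=\langle g,\omega D^{-1}(D-D_l)g\rangle .
$$
Each $\omega D^{-1}(I-\sigma_{xy})$ is positive semidefinite, and a pool column has at most $c_{\max}-1$ ones outside rows $1$ and $2$. Hence
\begin{equation}\label{eq:sumPhi}
\Phi_l(g)\geq0,\qquad\sum_{l=3}^m\Phi_l(g)\leq2(c_{\max}-1)\|g\|_\omega^2 .
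\end{equation}

Now restrict to a three-row class on rows $1,2,3$. Let $h$ be invariant under permutations of these rows, and let $g=Q_{12}h$. We claim that
\begin{equation}\label{eq:detect}
\Phi_3(g)\geq\tfrac12\|g\|_\omega^2\qquad\text{if $h$ is low.}
\end{equation}
Consider a class of $\mathcal R_{12}$ on which $g\neq0$. On it $g$ has mean zero and is invariant under $\tau_{12}$. This transposition acts on $J(2u,u)$ by complementation, so it multiplies basic functions of degree $k$ by $(-1)^k$. Thus $g$ involves only degrees $2\leq k\leq u$, for which the eigenvalue of $D$ is at least $2(2u-1)$. In particular $u\geq2$.

On the same class, $D_3$ acts as the element $\sum_{x<y\in F}(1-(x\,y))$ of the group algebra of the permutations of $C$, where $F=C\setminus X_3$. In the permutation representation $\R^C$ this element has no eigenvalues other than $0$ and $|F|$. Since $g$ is low, $D_3(D_3-|F|I)g=0$ on the class. If $|F|=2u$, then $D_3=D$, which is impossible because $2u<2(2u-1)$. So $|F|\leq2u-1$. Diagonalizing $D$ and $D_3$ simultaneously gives $\langle g,D^{-1}D_3g\rangle\leq\frac12\|g\|^2$ on the class, and (\ref{eq:detect}) follows.

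Proposition \ref{prop:local} now shows that
\begin{equation}\label{eq:combined}
34\,\Psi(h)\geq\|g\|_\omega^2-70\,\Phi_3(g)
\end{equation}
for high $h$, since $\Phi_3\geq0$, and for low $h$, by (\ref{eq:detect}). All three terms are quadratic forms in $h$ that are invariant under permutations of $C$. They have no cross terms between different isotypic components. So (\ref{eq:combined}) holds for every $h$ that is invariant under permutations of the three rows.

Finally, let $h$ be a symmetric function on $\Omega$. Averaging over the three-row classes gives (\ref{eq:combined}) on $\Omega$. The same argument applies with any row $l\geq3$ in place of row $3$, and $\langle Q_{12}h,Q_{1l}h\rangle$ does not depend on $l$. Summing over $l$ and using (\ref{eq:sumPhi}), we find
$$
34(m-2)\Psi(h)\geq\big(m-2-140(c_{\max}-1)\big)\|g\|_\omega^2\geq0 .
$$
This is (\ref{eq:criterion}). Theorem \ref{thm:framework} ii) and the upper bound in Theorem \ref{thm:allcolumns} complete the proof.
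\end{proof}

\begin{example}\label{ex:fail}
Let $m\geq4$ be even and $n=4$, with all row sums $2$ and all column sums $m/2=1+(m-2)/2$. The six possible rows form three complementary pairs. The column sums force the two rows of the $i$-th pair to occur equally often, say $k_i$ times each, with $k_1+k_2+k_3=m/2$. A trade changes these numbers only if its two rows are complementary, and it then produces a uniform complementary pair. Hence $H=\sum_eQ_e$ satisfies $Hk_i=k_i^2-\frac13\sum_jk_j^2$. The function $f=k_1-k_2$ has mean zero, and
$$
\langle f,Hf\rangle=\E[(k_1+k_2)f^2]<\frac m2\|f\|^2,
$$
because $(k_1,k_2,k_3)=(1,0,m/2-1)$ occurs. So $\gap(\rho_0)<1/(m-1)=\frac12\alpha(\rho_0)$.
\end{example}

\section{Arbitrary row sums}
Rows with different sums cannot be exchanged, so Section \ref{sec:framework} no longer applies. Instead we show that a trade between two rows can be routed through any row whose sum lies between theirs.

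\begin{proposition}\label{prop:triangle}
If $r_1\geq r_2\geq r_3$, then $\|Q_{13}f\|^2\leq4\big(\|Q_{12}f\|^2+\|Q_{23}f\|^2\big)$ for all $f\in\R^\Omega$.
\end{proposition}
\begin{proof}
It suffices to consider mean-zero functions on a three-row class. We show that the eigenvalues of $K_{13}K_{31}$ on mean-zero functions are at most $1/2$.

All matrices in Lemma \ref{lem:sector} have row sums at most one. If $\ell\geq1$, those of $K_{13}^{\ell,\ell'}$ are at most $1/2$. Indeed, $\mathcal A$ requires row $3$ to receive a prescribed column in a trade with row $2$, and $r_3\leq r_2$. If $\ell'\geq1$, those of $K_{31}^{\ell,\ell'}$ are at most $1/2$, since row $2$ must receive a prescribed column in a trade with row $1$, and $r_2\leq r_1$.

In the sector $(0,0)$, Lemma \ref{lem:difference} shows that neither operator increases $\max|\Delta\varphi|$. Since $d_1\geq d_2\geq d_3$, we can write $\{1,3\}=\{i,j\}$ with $|d_j|\geq|d_2|$. Given $R_i$, the pool of rows $2$ and $j$ has size $z=2s+d_2+d_j$, where $s=q-b_i$. Row $2$ receives $s+d_2$ of its columns. Thus
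$$
\E[b_j\mid R_i]=\frac{s(s+d_2)}z=\frac z4-\frac{d_j}2+\frac{d_j^2-d_2^2}{4z}.
$$
(If $z=0$ is possible, then $d_2=d_j=0$ and the mean is $z/4$.) This increases by at most $1/2$ when $s$ increases by one. So $K_{ij}$ multiplies $\max|\Delta\varphi|$ by at most $1/2$, which bounds the eigenvalues of non-constant eigenfunctions.

Since $K_{13}$ is the adjoint of $K_{31}$, we have $\|E_{12}E_{23}\|\leq1/\sqrt2$ on mean-zero functions. Any two orthogonal projections satisfy $\|E+E'\|\leq1+\|EE'\|$. On mean-zero functions, therefore, $Q_{12}+Q_{23}\succeq(1-1/\sqrt2)I\succeq\frac14Q_{13}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
i) The rows with any given sum induce a connected subgraph of $G$, and there is an edge between the rows of any two consecutive values of the sum. So any rows $i$ and $j$ are joined by a simple path along which the row sums are monotone. Suppose that such a path has at most $2^k$ edges. Splitting it in the middle and applying Proposition \ref{prop:triangle}, induction on $k$ gives $\|Q_{ij}f\|^2\leq4^k\sum_e\|Q_ef\|^2$, where $e$ runs over the path. We can take $2^k\leq2m$. For $f$ of mean zero, (\ref{eq:FQW}) then yields
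$$
\|f\|^2\leq\sum_{i<j}\|Q_{ij}f\|^2\leq2m^4\sum_{e\in G}\|Q_ef\|^2\leq\frac{2m^4}{\rho_{\min}}\sum_e\rho(e)\|Q_ef\|^2 .
$$

ii) Suppose that $U=\{i:s\leq r_i\leq t\}$ induces a disconnected subgraph, where $1\leq s\leq t<n$. Start from the matrix in which each row $i$ has its ones in the first $r_i$ columns. For $j\in U$, obtain $A_j$ by moving the $1$ of row $j$ in column $s$ to column $t+1$. All the $A_j$ have the same column sums $c$.

For $k\notin[s,t]$ we have $c_1+\dots+c_k=\sum_i\min\{k,r_i\}$. So in every matrix of $\Omega(r,c)$, each row $i$ has exactly $\min\{k,r_i\}$ ones in the first $k$ columns. Taking $k=r_i$ shows that the rows outside $U$ are the same in all these matrices. A trade involving such a row does nothing. Hence, for each component of $G[U]$, the chain conserves the sum of the row vectors in that component. These sums distinguish $A_j$ from $A_{j'}$ when $j$ and $j'$ lie in different components.
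\end{proof}

\begin{corollary}
Let $r_1\geq\dots\geq r_m$, with arbitrary column sums. The Curveball chain that trades a uniform pair of consecutive rows has relaxation time at most $2m^5$. The switch chain that picks such a pair and a uniform pair of columns, and flips the resulting $2\times2$ submatrix with probability $1/2$ if it is a checkerboard, has relaxation time at most $m^5n^2$.
\end{corollary}
\begin{proof}
The path is interval-connected, and the proof of Theorem \ref{thm:general} i) does not use the assumption $0<r_i<n$. This gives the first bound. For the second we use the decomposition of \cite{CK}. On each binomial neighborhood the switches form a Johnson graph, whose non-zero Laplacian eigenvalues are at least $2$. The switch chain is lazy, and its Dirichlet form is at least $\binom n2^{-1}$ times that of the Curveball chain.
\end{proof}

Since $\ln|\Omega|\leq mn$, a polynomial relaxation time implies rapid mixing.

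\section{Conclusion}
For equal row sums and $c_{\max}\leq1+(m-2)/140$, the spectral gap of the Curveball chain on any weighted graph of rows can be read off from an $m\times m$ Laplacian. We do not know the largest column density for which this holds; our results place it between $1/140$ and $1/2$. For unequal row sums we have determined which graphs work for all column sums, but we do not expect the bound in Theorem \ref{thm:general} to be sharp. It is natural to ask whether the worst-case gap is, up to a constant, at least the smallest algebraic connectivity of a weighted subgraph induced by a set $\{i:s\leq r_i\leq t\}$ with two or more rows. The case of forbidden entries, and of directed graphs in particular, is also left open.

\end{document}
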